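\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\bK}{\mathbf K}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Universality of benign cubic forms]{Benign cubic forms on the sphere are universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

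\begin{abstract}
A form is benign if all its local minimizers on the unit sphere are global.
For each fixed $d$ we construct an affine map, computable in polynomial time,
that sends \emph{every} normalized polynomial $p$ of degree at most $d$ in $n$
variables to a benign cubic form in $O(n^d)$ variables. The minimum of the cubic
is a fixed affine function of the minimum of $p$ on the unit ball, and each of
its local minimizers yields a global minimizer of $p$. We deduce that the optimal
value functions of affine families of benign cubics are, up to an additive
constant, exactly the concave Lipschitz semialgebraic functions, and that linear
optimization over any Boolean set in NP has a benign cubic formulation of
polynomial size. Neither statement holds for semidefinite programs. In the
opposite direction, for $n,d\ge3$ no exact affine reformulation of the
minimization of degree-$d$ forms, on a manifold of any dimension, makes all
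second-order critical points global, even for almost every form. Thus spurious
minima can always be removed by lifting, and degenerate saddle points cannot be
removed along with them.
\end{abstract}
\maketitle

\section{Introduction}

Let $\cH_{n,d}$ be the space of real forms of degree $d$ in $n\ge2$ variables,
and consider
\begin{equation}\label{eq:problem}
 f_\star=\min_{x\in\Sph^{n-1}}f(x),\qquad f\in\cH_{n,d}.
\end{equation}
This is an eigenvalue problem for $d=2$ and is NP-hard for $d\ge3$
\cite{HillarLim,Nesterov}. A local minimizer is \emph{spurious} if it is not
global, and a function without spurious minimizers, strict or not, is
\emph{benign}.

Lasserre \cite{Lasserre} proposed to characterize the benign cubic and quartic
forms and to find explicit families of them. He gave several such families and
showed that the benign class has nonempty interior. His examples have a minimum
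that can be written down, or are small perturbations of forms that do. One is
left to wonder how much a benign form can express: \emph{which optimization
problems can be written as the minimization of a benign cubic?}

For a single instance the question is empty, because a multiple of
$x_1\|x\|^2$ has any prescribed negative minimum. It becomes meaningful when the
formulation is fixed before the objective is known and the objective enters
affinely. This is the usual requirement for linear and semidefinite extended
formulations, and for the Burer--Monteiro factorization. Semidefinite
formulations have strong limitations. For quartics in four variables,
\eqref{eq:problem} has none of any size (Scheiderer \cite{Scheiderer}), and
maximum cut has none of polynomial size (Lee, Raghavendra and Steurer
\cite{LRS}). We show that benign cubic forms have neither limitation.

Several earlier works enlarge a problem to improve its landscape. The closest is
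that of Letourneau et al.\ \cite{LJML}, who reformulate polynomial optimization
with mixtures of product measures so that every local minimum is, in their
words, ``essentially'' global. Mixtures alone give nonincreasing escape paths
but not benignity: the function $sf(x)+(1-s)f(y)$ has a spurious minimizer
whenever $0<s<1$ and $x=y$ is spurious for $f$. Haeffele and Vidal \cite{HV}
showed that, for sums of homogeneous components, a local minimizer with a
vanishing component is global. Liang, Sun and Srikant \cite{LSS} force such a
component by regularization in networks wider than the sample size. Adding an
exponential neuron \cite{KK,LSLS} removes spurious minima on a noncompact
domain, where they are replaced by descent paths to infinity. Tensor lifts turn
certain spurious minima of matrix sensing into strict saddles \cite{MMLS}.
Finally, Levin, Kileel and Boumal \cite{LKB} characterize when a given
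parametrization preserves local minima or sends second-order critical points to
stationary points, and show that the usual tensor factorizations fail the second
test.

\subsection{Contribution}
\begin{enumerate}
\item Our main result, Theorem \ref{thm:main}, turns the minimization of an
arbitrary polynomial of fixed degree on the ball, and hence
\eqref{eq:problem}, into the minimization of a benign cubic form on a sphere.
The reformulation is exact, affine in the data and computable in polynomial
time. Its number of variables is linear in the dimension of the space of
objectives. No genericity is assumed.

\item The proof has two independent parts. Three copies of the variables and
one explicit penalty remove all spurious minima (Theorem \ref{thm:three}). The
degree is then lowered to three, and homogeneity is restored, without creating
a local minimizer or moving an existing one (Theorem \ref{thm:reduction}).

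\item We determine the optimal value functions of all affine families of benign
cubics (Theorem \ref{thm:value}). We also obtain benign cubic formulations of
polynomial size for Boolean problems such as maximum cut (Corollary
\ref{cor:boolean}).

\item The conclusion cannot be strengthened from local minimizers to
second-order critical points. For $n,d\ge3$, every exact affine reformulation of
\eqref{eq:problem} has nonglobal second-order critical points for a non-null set
of forms (Theorem \ref{thm:nostrict}). In particular, neither quadratic forms
nor the robustly benign forms of \cite{Lasserre} are universal.
\end{enumerate}

\section{Sphere, ball, and affine lifts}

For a smooth function $F$ on a sphere or a product of spheres, $\nabla_SF$ and
$\nabla_S^2F$ denote the intrinsic gradient and Hessian. A \emph{SONC point} is
a critical point with positive semidefinite Hessian. As in
\cite[\S4.3]{Lasserre}, we measure the failure of this condition by
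\[
 \Phi_F(x):=\max\{\|\nabla_SF(x)\|,\,-\lambda_{\min}(\nabla_S^2F(x))\}\ge0 .
\]
Thus $\Phi_F$ vanishes exactly at the SONC points, which include all local
minimizers.

Let $\Ball^n$ be the closed unit ball and $\R[x]_d$ the space of polynomials of
degree at most $d$ in $n$ variables. For $p\in\R[x]_d$ put
$p_\star=\min_{\Ball^n}p$ and $\|p\|_\infty=\max_{\Ball^n}|p|$. For a form $f$,
the symbol $f_\star$ always refers to the sphere.

\begin{definition}[Affine lift]
Let $v$ be a real function on a subset $\Omega$ of a vector space. An
\emph{affine lift} of $v$ consists of a finite-dimensional smooth manifold
$\mathcal M$ without boundary and an affine map $c\mapsto F_c\in C^2(\mathcal M)$
such that, for some constants $\alpha>0$ and $\beta$,
\[
 \min_{\mathcal M}F_c=\alpha\,v(c)+\beta\qquad\text{for all }c\in\Omega ,
\]
the minimum being attained.
\end{definition}

For instance, for odd $d$ the spectral identity of \cite[\S3]{Lasserre} says
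that $y\tp\nabla^2f(x)y$, as a function on $\Sph^{n-1}\times\Sph^{n-1}$, is an
affine lift of $f\mapsto f_\star$.

\begin{theorem}[Universal benign lift]\label{thm:main}
Fix $d\ge2$. There is a constant $C_d$ such that for every $n\ge2$ there are
positive integers $N\le C_dn^d$ and $M\le n^{C_d}$ and an affine map
\[
 \R[x]_d\longrightarrow\cH_{N,3},\qquad p\longmapsto G_p,
\]
with rational coefficients computable in time polynomial in $n$, for which the
following hold whenever $\|p\|_\infty\le1$.
\begin{enumerate}
\item[(i)] $G_p$ is benign on $\Sph^{N-1}$.
\item[(ii)] $\displaystyle\min_{\Sph^{N-1}}G_p=\frac{p_\star-M}{24\sqrt3}$.
\item[(iii)] Every local minimizer of $G_p$ yields a global minimizer of $p$ on
$\Ball^n$ through formula \eqref{eq:decode}, which does not involve $p$. Every
global minimizer of $p$ arises in this way.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{sec:cubic}. The normalization is harmless, since one may
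divide $p$ by the sum of the absolute values of its coefficients. Problem
\eqref{eq:problem} is a special case. Indeed, if $|f|\le1$ on the sphere, take
$p=f$ for odd $d$, and take $p=(f-2\|x\|^d)/3$ for even $d$, so that
$p_\star=(f_\star-2)/3$.

\begin{corollary}[Quartic lifts]\label{cor:quartic}
For $\|p\|_\infty\le1$, the quartic form $128\,zG_p(X)+M(z^2+\|X\|^2)^2$ is
benign on $\Sph^N$ and has minimum $p_\star$.
\end{corollary}

\begin{proof}
The second term is constant on the sphere, and $G_p\ne0$ because the
construction has $M\ge2$. A point with $z=0$ or $X=0$ is a limit of points where
$zG_p<0$, so it is not a local minimizer. At any other local minimizer we may
assume $z>0$ by evenness. Then $X/\|X\|$ is a local, hence global, minimizer of
$G_p$. Its value is negative, so $z$ locally maximizes $z(1-z^2)^{3/2}$. This
forces $z=1/2$, and $128\,zG_p(X)=p_\star-M$.
\end{proof}

Multiplication by powers of the squared norm gives benign lifts of every degree
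larger than four.

\begin{remark}[Hardness]
By the Motzkin--Straus theorem \cite{MS}, the clique number of a graph is
determined by the spherical minimum of a quartic, known to within
$1/(3n^2)$. As $M\le n^{C_4}$, the minimization of benign cubic forms has no
FPTAS unless $\mathrm P=\mathrm{NP}$. That hardness can reside in degenerate
critical points is a known phenomenon \cite{AZ,FWBH}. Theorem \ref{thm:main}
says that the whole of polynomial optimization on the ball can be moved there
by one affine map.
\end{remark}

\section{Three copies remove all spurious minima}

Let $f$ be a form of even degree $2d\ge2$ on $\R^l$. For
$\xi=(\xi^{(1)},\xi^{(2)},\xi^{(3)})\in\R^{3l}$ put
$w_k=\|\xi^{(k)}\|^{2d}$ and $s=w_1+w_2+w_3$, and define the polynomial
\begin{equation}\label{eq:three}
 g_f(\xi):=(2-s)\sum_{k=1}^3f(\xi^{(k)})+2(s-1)^2+(w_1w_2w_3)^2 .
\end{equation}

\begin{theorem}[Three copies]\label{thm:three}
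Suppose that $|f|\le1$ on $\Sph^{l-1}$. Then $g_f$ is benign on $\R^{3l}$ and
has minimum $f_\star$. Its minimizers are the points at which $s=1$,
$w_1w_2w_3=0$, and every nonzero $\xi^{(k)}$ is a multiple of a global minimizer
of $f$. Moreover,
\begin{equation}\label{eq:outward}
 \xi\tp\nabla g_f(\xi)\ge2\qquad\text{whenever }\|\xi\|\ge3 .
\end{equation}
\end{theorem}

\begin{proof}
Write $\theta(w)=(w_1w_2w_3)^2$. For $\xi\ne0$ the number
$\bar f:=s^{-1}\sum_kf(\xi^{(k)})$ is an average, with weights $w_k/s$, of
values of $f$ on the sphere. So $f_\star\le\bar f\le1$, and
\begin{equation}\label{eq:three-bis}
 g_f=\bar f+(2-\bar f)(s-1)^2+\theta .
\end{equation}
Together with $g_f(0)=2$, this gives the minimum and the minimizers. As $\bar f$
is constant along rays,
$\xi\tp\nabla g_f=4d(2-\bar f)s(s-1)+12d\,\theta$. If $\|\xi\|\ge3$ then
$s\ge3$, and \eqref{eq:outward} follows. Now let $\xi$ be a local minimizer.

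$\bullet$ It is not the origin. On a ray with only one nonzero block,
$g_f=2-(2-\bar f)s(2-s)<2$ for small $s>0$.

$\bullet$ One of its blocks vanishes. Otherwise, vary the lengths of the blocks
while keeping their directions and $s$ fixed. By \eqref{eq:three-bis},
$g_f-\theta$ is then an affine function of $w$. Choose $0\ne h\in\R^3$ with
$\sum_kh_k=0$ and $\sum_kh_k/w_k=0$. The second derivative of $g_f$ along
$w+\varepsilon h$ is
\[
 \theta(w)\Bigl[4\Bigl(\sum_k\frac{h_k}{w_k}\Bigr)^2
 -2\sum_k\frac{h_k^2}{w_k^2}\Bigr]<0,
\]
a contradiction.

$\bullet$ Say $\xi^{(3)}=0$. Then $\theta=0$ on the ray through $\xi$, so local
minimality gives $s=1$ and $g_f(\xi)=\bar f$. Let $x_\star$ be a global
minimizer of $f$. As $\varepsilon\downarrow0$, the points
\[
 \bigl((1-\varepsilon)^{1/(2d)}\xi^{(1)},\,(1-\varepsilon)^{1/(2d)}\xi^{(2)},\,
 \varepsilon^{1/(2d)}x_\star\bigr)
\]
tend to $\xi$ and have value
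$\bar f-\varepsilon(\bar f-f_\star)+O(\varepsilon^2)$. Hence $\bar f=f_\star$.
\end{proof}

The last step is the vanishing-component argument of \cite{HV}. The penalty
$\theta$ is what makes it apply at every local minimizer. It has a direction of
negative curvature at each interior point of the triangle of weights, yet it
costs nothing to first order at the boundary. No function on a segment has both
properties, which is why we use three copies.

\section{From benign polynomials to benign cubic forms}\label{sec:cubic}

The standard way to lower a degree is to give names to monomials and to penalize
the equations that define them. It does not suffice here. Squared quadratic
equations have degree four, a finite penalty displaces the minimizers, and the
slightest displacement can turn a degenerate saddle point of \eqref{eq:three}
into a spurious minimizer. The next theorem avoids all three difficulties.

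Let $\xi\in\R^m$ be split into three blocks, and let
$\zeta=(\xi,a_1,a_2,a_3)\in\R^{m+3}$. Let $\cB$ be a set of monomials in $\zeta$
of degree at most $D$, which contains all the variables and is closed under
taking divisors. The set
\[
 \cC:=\{1\}\cup\{\zeta_i\beta:\ 1\le i\le m+3,\ \beta\in\cB\}
\]
contains $\cB$ and is also closed under taking divisors. With
$\widehat g\in\operatorname{span}\cC$ we associate
\[
 g(\xi):=\widehat g\bigl(\xi,\|\xi^{(1)}\|^2,\|\xi^{(2)}\|^2,\|\xi^{(3)}\|^2\bigr).
\]
Given an integer $\kappa\ge|\cB|$, call $\widehat g$ \emph{admissible} if its
coefficients are at most $\kappa$ in absolute value and
$\xi\tp\nabla g(\xi)\ge2$ for $\|\xi\|\ge3$.

\begin{theorem}[Exact reduction to a cubic form]\label{thm:reduction}
Let $N=(m+5)(|\cB|+1)+1$ and $S_0=\{X\in\R^N:\|X\|^2=12\}$. There are an integer
$M\ge2$, a rational affine map $\widehat g\mapsto G\in\cH_{N,3}$, and four
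continuous maps $\iota_\sigma:3\Ball^m\to S_0$ with a common linear left inverse,
such that for every admissible $\widehat g$:
\begin{enumerate}
\item[(i)] $G\circ\iota_\sigma=g-M$ for each $\sigma$;
\item[(ii)] every SONC point of $G$ on $S_0$ equals $\iota_\sigma(\xi)$ for some
$\sigma$ and some critical point $\xi$ of $g$.
\end{enumerate}
For fixed $D$, the integer $M$ and the time needed to compute the affine map are
polynomially bounded in $\kappa$.
\end{theorem}

The proof is postponed to \S\ref{app:reduction}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $p=\sum_\alpha p_\alpha x^\alpha$ and $(t,x)\in\R^{n+1}$, put
$a=t^2+\|x\|^2$ and
\[
 f(t,x):=a^d\,p(2tx/a)=\sum_\alpha p_\alpha(2t)^{|\alpha|}a^{d-|\alpha|}x^\alpha .
\]
This is a form of degree $2d$ that depends linearly on $p$. The map
$(t,x)\mapsto2tx$ sends $\Sph^n$ onto $\Ball^n$. Hence $f_\star=p_\star$ and
$|f|\le1$ on $\Sph^n$.

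Let $g=g_f$, with blocks $\xi^{(k)}=(t_k,x^{(k)})$ and $m=3n+3$. Let $\cB$
consist of the monomials of degree at most $d-1$ in the $3n$ variables $x^{(k)}_i$
and of degree at most $6d$ in the six variables $t_k,a_k$. Then
\[
 |\cB|=\binom{3n+d-1}{d-1}\binom{6d+6}{6},\qquad\text{so that}\qquad N\le C_dn^d .
\]
Writing $a_k$ for $\|\xi^{(k)}\|^2$ in $f(\xi^{(k)})$ and in $w_k$, we obtain
from \eqref{eq:three} an element $\widehat g\in\operatorname{span}\cC$ that is
affine in $p$. The coefficients $p_\alpha$ are bounded in terms of $d$ alone, as
one sees by restricting $p$ to the at most $d$ variables that occur in
$x^\alpha$. By \eqref{eq:outward}, $\widehat g$ is therefore admissible for some
$\kappa$ polynomial in $n$. Let $G_p$ be the cubic of Theorem
\ref{thm:reduction}.

A local minimizer $X$ of $G_p$ on $S_0$ equals $\iota_\sigma(\xi)$ with
$\nabla g(\xi)=0$, and so $\|\xi\|<3$. Since $\iota_\sigma$ is continuous and
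$G_p\circ\iota_\sigma=g-M$, the point $\xi$ is a local minimizer of $g$. Theorem
\ref{thm:three} gives $G_p(X)=p_\star-M$. All local minimizers thus have the
same value, which proves (i). Rescaling $S_0$ to the unit sphere proves (ii).

Finally, $\xi$ is a linear function of $X$ and has a nonzero block. For any such
block, Theorem \ref{thm:three} shows that
\begin{equation}\label{eq:decode}
 x=\frac{2t_k\,x^{(k)}}{t_k^2+\|x^{(k)}\|^2}
\end{equation}
minimizes $p$ on $\Ball^n$. Conversely, every minimizer of $p$ comes from a
minimizer $\xi^{(1)}$ of $f$, hence from the minimizer
$\iota_\sigma(\xi^{(1)},0,0)$ of $G_p$.
\end{proof}

\section{Benign cubic families for constrained problems}

\subsection{A characterization of the optimal value functions}

If no bound on the dimension is required, the ball can be replaced by any compact
semialgebraic set, however singular.

\begin{lemma}\label{lem:semialg}
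Let $\bK\subset\R^k$ be a nonempty compact semialgebraic set. There are $n\ge2$,
a polynomial map $\phi:\R^n\to\R^k$ and a polynomial $h\ge0$ such that
\[
 \phi\bigl(\{x\in\Ball^n:h(x)=0\}\bigr)=\bK
 \qquad\text{and}\qquad
 \dist(\phi(x),\bK)\le h(x)\quad\text{on }\Ball^n .
\]
\end{lemma}

\begin{proof}
Varieties are defined over $\R$, reduced, and possibly reducible. Smoothness
refers to all complex points.

By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, $\bK$ is a finite union of
sets $\{g_1\ge0,\dots,g_l\ge0\}$. Each is the projection of the compact real
locus of the affine variety $V=\{(x,y):y_j^2=g_j(x)\text{ for all }j\}$. By
Hironaka's theorem \cite{Hironaka}, there is a smooth closed subvariety of some
$V\times\mathbb P^e$ whose projection to $V$ is an isomorphism over the smooth
locus of $V$. Its real locus is compact. Deleting the quadric $\sum_iz_i^2=0$ of
$\mathbb P^e$ makes it affine and removes no real point. Repeat this with the
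singular locus of $V$, which has smaller dimension, and take the disjoint union
of all the varieties obtained. The result is a smooth affine variety
$W\subset\mathbb A^n$ with compact real locus, and a polynomial map $\pi$ with
$\pi(W(\R))=\bK$. After scaling, $W(\R)\subset\Ball^n$.

Let $q_1,\dots,q_r$ generate the ideal $I$ of $W$, and put $h_0=\sum_jq_j^2$.
Smooth algebras have the infinitesimal lifting property \cite[\S17]{EGA}, so the
algebra map $\R[x]/I^2\to\R[x]/I$ has a section. In other words, there is a
polynomial map $\rho:\R^n\to\R^n$ with $\rho_i-x_i\in I$ and
$q_j\circ\rho\in I^2$. Hence $|q_j\circ\rho|\le Ch_0$ on $\Ball^n$.

Near each of its points, $W(\R)$ is defined by some of the $q_j$, with linearly
independent gradients. By the implicit function theorem and compactness,
$\dist(y,W(\R))\le C'\max_j|q_j(y)|$ for $y\in\rho(\Ball^n)$. As $\pi$ is
Lipschitz on bounded sets, we may take $\phi=\pi\circ\rho$ and a large multiple
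$h$ of $h_0$.
\end{proof}

\begin{theorem}[Optimal values of benign families]\label{thm:value}
For a function $v:\Ball^k\to\R$ the following are equivalent.
\begin{enumerate}
\item[(i)] $v$ is concave, Lipschitz and semialgebraic.
\item[(ii)] There are a constant $\beta$ and an affine family
$(G_c)_{c\in\Ball^k}$ of benign cubic forms with $(G_c)_\star=v(c)+\beta$.
\item[(iii)] There is an affine family $(Q_c)_{c\in\Ball^k}$ of benign quartic
forms with $(Q_c)_\star=v(c)$.
\end{enumerate}
In particular, this applies to $v(c)=\min_{x\in\bK}\sum_ic_if_i(x)$ for any
polynomials $f_i$ and any nonempty compact semialgebraic set $\bK$.
\end{theorem}

\begin{proof}
The minimum of a compact semialgebraic family of affine functions satisfies (i),
so (ii) and (iii) each imply (i). Conversely, let $L$ be a Lipschitz constant of
$v$, and let $\bK$ be the compact semialgebraic set of pairs
$(b_0,b)\in\R\times\R^k$ such that
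\[
 \|b\|\le L,\qquad |b_0|\le L+\max|v|,\qquad
 b_0+b\tp c\ge v(c)\quad\text{for all }c\in\Ball^k .
\]
Then $v(c)=\min_{\bK}(b_0+b\tp c)$. This holds at interior points because $v$ has
a supergradient there, and on the boundary by continuity. With $\phi$ and $h$ as
in Lemma \ref{lem:semialg}, the polynomial
$p_c(x)=(1,c)\tp\phi(x)+2h(x)$ is affine in $c$ and has minimum $v(c)$ on
$\Ball^n$. Choose $B>0$ with $\|p_c\|_\infty\le B$ for all $c$. Apply Theorem
\ref{thm:main} and Corollary \ref{cor:quartic} to $p_c/B$, and rescale.
\end{proof}

\subsection{Boolean problems}

\begin{corollary}[Polynomial size for sets in NP]\label{cor:boolean}
Let $\bK\subset\{-1,1\}^k$ be the projection, onto the first $k$ coordinates, of
the solution set of a satisfiable 3-CNF formula in $n\ge2$ variables. Then
$c\mapsto\min_{x\in\bK}c\tp x$, for $c\in\Ball^k$, has an affine lift by benign
cubic forms in $O(n^9)$ variables, computable in polynomial time.
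\end{corollary}

\begin{proof}
The number of clauses violated by $x\in\{-1,1\}^n$ is a polynomial $V(x)$ of
degree at most three. The required value is the minimum on $\{-1,1\}^n$ of
$q_c(x)=\sum_{i\le k}c_ix_i+2nV(x)$. Put $\rho(x)_i=(3x_i-x_i^3)/2$ and
$\operatorname{sign}0=1$. Then
\[
 |\rho(x)_i-\operatorname{sign}x_i|=\tfrac12(|x_i|-1)^2(|x_i|+2)\le(x_i^2-1)^2 .
\]
Let $L$, polynomial in $n$, be a common Lipschitz constant of the $q_c$ on
$[-n^3,n^3]^n$ for the $\ell^1$ norm. For $\|x\|\le n$,
\[
 q_c(\rho(x))+L\sum_i(x_i^2-1)^2\ \ge\ q_c(\operatorname{sign}x),
\]
with equality on $\{-1,1\}^n$. The left side has degree at most nine. Rescale it
and apply Theorem \ref{thm:main}.
\end{proof}

This covers the cut and traveling salesman polytopes, whose semidefinite lifts
have size $2^{n^{\Omega(1)}}$ on graphs with $n$ vertices \cite{LRS}.

\section{Degenerate saddle points are unavoidable}

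A quadratic form is more than benign: all its SONC points are global minimizers.
The same holds for smooth Burer--Monteiro factorizations of sufficient rank, for
almost every cost \cite{BVB}. It is this stronger property that second-order
algorithms use. Beyond degree two, no affine lift has it.

\begin{theorem}[No lift with only strict saddles]\label{thm:nostrict}
Let $n\ge3$ and $d\ge3$, and let $\Omega$ be an open ball centered at the origin
of $\cH_{n,d}$. Let $(F_f)$ be any affine lift of $f\mapsto f_\star$ on $\Omega$.
Then the set $\Omega'$ of forms $f\in\Omega$ for which $F_f$ has a SONC point
that is not a global minimizer is not Lebesgue null.
\end{theorem}

The proof compares the forms minimized at a given point with a linear matrix
inequality. The use of the Hessian of a lift as a function of the cost is as in
\cite{LKB}, and the determinant argument is the usual obstruction to being a
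spectrahedron \cite{HeltonVinnikov}.

\begin{proof}
We may assume that $\min F_f=f_\star$. For $x\in\Sph^{n-1}$ put
\[
 \mathcal L_x=\{f\in\cH_{n,d}:\nabla_Sf(x)=0\},\qquad
 \mathcal N_x=\{f\in\Omega:f(x)=f_\star\}\subset\mathcal L_x .
\]
Let $\mathcal N_x^\circ$ be the interior of the convex set $\mathcal N_x$ in
$\mathcal L_x$. It contains each $f\in\Omega$ for which $x$ is a nondegenerate
global minimizer, unique up to sign. It contains no $f$ with a further global
minimizer $x'\ne\pm x$. Indeed, if $\ell$ is a linear form with $\ell(x)=0$ and
$\ell(x')=1$, then
$f-\varepsilon\ell^d\in\mathcal L_x\setminus\mathcal N_x$ for $\varepsilon>0$.

\medskip\noindent
Step 1: a curve that leaves the boundary.
We construct forms $f_\tau\in\mathcal N_x$, polynomial in $\tau\in[-2,1]$, such
that $x$ is a nondegenerate minimizer of $f_{-2}$, unique up to sign, while
$f_\tau\notin\mathcal N_x^\circ$ for $0<\tau<1$. We may rotate, multiply by
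powers of the squared norm, and scale into $\Omega$. So it suffices to treat the
point $e_1$ and the degrees three and four. In degree four take
\[
 f_\tau(y)=y_1^2(\|y\|^2-y_1^2)+(y_2^2-\tau y_3^2)^2+\|y\|^2\sum_{i\ge4}y_i^2 .
\]
Its zeros on the sphere are $\pm e_1$, which are nondegenerate, together with
further points in the hyperplane $y_1=0$ exactly when $\tau\ge0$.

In degree three put $s=y_1+y_2$, $r=y_1-y_2$, $\ell=r-\tau s$,
$\varepsilon=1/100$, and
\[
 f_\tau(y)=\tfrac12(s^3-3s\|y\|^2)
 +\varepsilon\,\ell\,\bigl[(s-r)\ell-(1-\tau)(s^2-\|y\|^2)\bigr].
\]
On the sphere let $\sigma=s-1$ and $\Delta=\|y-e_1\|^2=2-s-r$. Then
$s-r=\Delta+2\sigma$ and $\ell=1-\tau-\Delta-(1+\tau)\sigma$, so the bracket
equals $\Delta(\ell-2\sigma)-(3+\tau)\sigma^2$. Consequently
\[
 1+f_\tau=\sigma^2\Bigl[\frac{s+2}2-\varepsilon\bigl(\Delta+(3+\tau)\ell\bigr)\Bigr]
 +\varepsilon\Delta(\ell-\sigma)^2 .
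\]
The new bracket is positive, because $|s|\le\sqrt2$, $\Delta\le4$ and
$|\ell|\le3\sqrt2$. The global minimizers are therefore $e_1$ and the points with
$s=1$ and $r=\tau$. The latter satisfy $y_1^2+y_2^2=(1+\tau^2)/2$. They exist for
$0<\tau<1$, since $n\ge3$, and do not exist for $\tau=-2$. For $\tau=-2$ the last
term shows that $e_1$ is nondegenerate.

\medskip\noindent
Step 2: $\Omega'$ contains a nonempty open subset of each $\mathcal L_x$.
Let $X$ be a global minimizer of $F_{f_{-2}}$. By uniqueness of the minimizer,
the concave function $f\mapsto f_\star$ is differentiable at $f_{-2}$, with
differential $f\mapsto f(x)$. The affine function $f\mapsto F_f(X)$ lies above it
on $\Omega$ and touches it at $f_{-2}$. Hence $F_f(X)=f(x)$ for all $f$. Thus,
for $f\in\Omega$, the point $X$ is a global minimizer of $F_f$ if and only if
$f\in\mathcal N_x$.

The differential of $F_f$ at $X$ vanishes on $\mathcal N_x^\circ$, hence on all
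of $\mathcal L_x$. In a chart, the Hessian $H(f)$ of $F_f$ at $X$ is affine in
$f\in\mathcal L_x$ and positive semidefinite on $\mathcal N_x$. Its kernel $Z$ is
the same at all points of $\mathcal N_x^\circ$, since each of them is interior to
a segment of $\mathcal N_x$ ending at any other. So $H(f)Z=0$ on all of
$\mathcal L_x$, and the polynomial $\det(H(f)|_{Z^\perp})$ is positive on
$\mathcal N_x^\circ$. (The empty determinant is $1$.)

This polynomial does not vanish at $f_{-2}$. Hence it does not vanish at $f_\tau$
for some $\tau\in(0,1)$, and then $H(f_\tau)$ is positive definite on $Z^\perp$.
It follows that $X$ is a SONC point of $F_f$ for all $f\in\mathcal L_x$ near
$f_\tau$. As $f_\tau\notin\mathcal N_x^\circ$, this neighborhood meets the
relatively open set $(\mathcal L_x\cap\Omega)\setminus\mathcal N_x$.

\medskip\noindent
Step 3: measure.
The spaces $\mathcal L_x$ have codimension $n-1$. They form a vector bundle over
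$\Sph^{n-1}$ whose total space has dimension $\dim\cH_{n,d}$. The projection
$(x,f)\mapsto f$ is a local diffeomorphism wherever $\nabla_S^2f(x)$ is
invertible, which is almost everywhere in each fiber. If $\Omega'$ were null, its
preimage would be null. By Fubini's theorem this contradicts Step 2.
\end{proof}

\begin{remark}[Benign versus robustly benign]
A form is \emph{robustly benign} \cite{Lasserre} if all nearby forms are benign.
Such a form $G$, of degree $e$, has no nonglobal SONC point $X$. Otherwise $X$
would be a strict spurious minimizer of $Y\mapsto G(Y)-\varepsilon(X\tp Y)^e$ for
small $\varepsilon>0$. So for $n,d\ge3$ the forms of Theorem \ref{thm:main}
cannot be made robustly benign for almost all objectives in $\cH_{n,d}$, whatever
their degree and number of variables.
\end{remark}

\section{Conclusion}

The absence of spurious minima is a property of a formulation, and it puts no
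restriction on the problem being formulated. Already in degree three, the benign
class contains an exact affine copy of every polynomial optimization problem on a
compact semialgebraic set. For the ball and the sphere, the number of variables
is linear in the number of coefficients. The absence of nonglobal second-order
critical points, on the other hand, does restrict the problem, and it cannot be
achieved even for ternary cubics.

We have not determined the least number of variables in Theorem \ref{thm:main}.
The map $p\mapsto G_p$ must be injective, which gives $N\ge c_dn^{d/3}$ against
our $C_dn^d$. In particular, we do not know whether cubic forms in $n$ variables
have a benign cubic lift in $O(n)$ variables.

\section{Appendix}

\subsection{A penalty lemma and two confining cubics}

In this subsection $S$ is a sphere centered at the origin with radius in $[1,4]$,
$S'$ is such a sphere or a product of two, and $\nu:S'\to S$ is a polynomial map.
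We say that a polynomial $P$ \emph{confines to $\nu(S')$ with constant $\kappa$}
if $P$ and $\nabla_SP$ vanish on $\nu(S')$ and, for $X\in S$,
\begin{equation}\label{eq:confine}
 \Phi_P(X)\le1/\kappa\quad\Longrightarrow\quad
 \dist(X,\nu(S'))\le\kappa\,\|\nabla_SP(X)\| .
\end{equation}

\begin{lemma}\label{lem:penalty}
There is an absolute constant $c_0$ with the following property. Let
$\kappa\ge2$, let $P$ confine to $\nu(S')$ with constant $\kappa$, and let $E$ be
a polynomial with
\begin{equation}\label{eq:compatible}
 \|\nabla_SE(\nu(x))\|\le\kappa\,\Phi_{E\circ\nu}(x)\qquad\text{for all }x\in S'.
\end{equation}
Assume that the derivatives of $\nu$, $P$ and $E$ of orders one to four have norm
at most $\kappa$ on the ball of radius $8$. Let $M\ge\kappa^{c_0}$. If $X\in S$
and $\nu(x)$ is a point of $\nu(S')$ nearest to $X$, then
\[
 \|X-\nu(x)\|+\Phi_{E\circ\nu}(x)\le\kappa^{c_0}\,\Phi_{MP+E}(X).
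\]
\end{lemma}

\begin{proof}
Here $A\lesssim B$ and $A=O(B)$ mean $|A|\le\kappa^cB$ for an absolute $c$,
independent of $M$. Put $G=MP+E$, $h=X-\nu(x)$, $\delta=\|h\|$,
$\varphi=\Phi_{E\circ\nu}(x)$ and $\eta=\Phi_G(X)$. Since
$\delta+\varphi\lesssim1$, we may assume $\eta\le1$.

From $MP=G-E$ we get $\Phi_P(X)\lesssim1/M$. So \eqref{eq:confine} applies when
$c_0$ is large, and it gives $M\delta\lesssim\eta+\|\nabla_SE(X)\|$. With
\eqref{eq:compatible}, this yields
\begin{equation}\label{eq:delta}
 M\delta\lesssim1\qquad\text{and}\qquad M\delta\lesssim\eta+\varphi+\delta .
\end{equation}
In particular we may assume $\delta\le1/2$.

Let $\gamma$ be a unit-speed geodesic of $S'$ with $\gamma(0)=x$, and let
$b=\nu\circ\gamma$. Let $\pi$ be the radial projection onto $S$, and put
$\widetilde b(s)=\pi(b(s)+h)$. Thus $\widetilde b(0)=X$. Both $P\circ\pi$ and its
ambient gradient vanish along $b$, so
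\begin{align*}
 P(\widetilde b(s))&=\int_0^1(1-\lambda)\,D^2(P\circ\pi)(b(s)+\lambda h)[h,h]\,d\lambda,\\
 E(\widetilde b(s))-E(b(s))&=\int_0^1D(E\circ\pi)(b(s)+\lambda h)[h]\,d\lambda .
\end{align*}
Differentiating under the integrals, we see that the first two derivatives of
$G\circ\widetilde b$ and of $E\circ b$ at $0$ differ by
$O(M\delta^2+\delta)=O(\delta)$. The first two derivatives of $\widetilde b$ are
$O(1)$. By the definition of $\eta$, therefore,
$(G\circ\widetilde b)'(0)=O(\eta)$ and $(G\circ\widetilde b)''(0)\ge-O(\eta)$.
As $\gamma$ was arbitrary, $\varphi\lesssim\eta+\delta$.

Now \eqref{eq:delta} gives $M\delta\lesssim\eta+\delta$. For large $c_0$ we
conclude that $\delta\lesssim\eta$, and then that $\varphi\lesssim\eta$.
\end{proof}

We use two confining cubics. The first has a trilinear term that stores products
of variables, as in Nesterov's reduction \cite{Nesterov}. The second belongs to
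Lasserre's axial family \cite[\S5.3]{Lasserre}.

\begin{lemma}\label{lem:confine}
Let $Y=(u,v,U)\in\R^k\times\R^l\times\R^{k\times l}$, with the Euclidean norm,
and let $X=(t,Y,z)$ with $t,z\in\R$. Put
\[
 S_2=\Sph^{k-1}\times\Sph^{l-1},\qquad S_1=\{\|Y\|^2=3\},\qquad S_0=\{\|X\|^2=12\},
\]
and define $\nu_1(u,v)=(u,v,uv\tp)$ and $\nu_0(Y)=(3,Y,0)$. For an absolute
constant $C$:
\begin{enumerate}
\item[(i)] on $S_1$, the polynomial $P_1=\frac12(\|Y\|^2-1)-u\tp Uv$ confines to
$\nu_1(S_2)$ with constant $C\sqrt k$, and its ambient gradient vanishes on
$\nu_1(S_2)$;
\item[(ii)] on $S_0$, the polynomial $P_0=216-A$, where
$A=t(5t^2+9\|Y\|^2+z^2)$, confines to $\nu_0(S_1)$ with constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vanishing statements follow by substitution. In this proof the constants in
$O(\cdot)$ are absolute.

(i) Put $c=u\tp Uv$, so that $P_1=1-c$ on $S_1$ and
\[
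 \nabla_Sc=(Uv-cu,\ U\tp u-cv,\ uv\tp-cU).
\]
Let $\varepsilon=\|\nabla_Sc\|$ and $\eta=\Phi_{P_1}(Y)$. The ambient Hessian
satisfies $\nabla^2c\preceq(c+\eta)I$ on $Y^\perp$, and
$(\nabla^2c)Y=2cY+2\nabla_Sc$ by Euler's identity. Hence
$\lambda_{\max}(\nabla^2c)\le\max\{c,2c\}+3\eta$. On the other hand, by varying
two of the three blocks at a time,
\[
 \lambda_{\max}(\nabla^2c)\ge\max\{\|u\|,\|v\|,\|U\|_{\rm op}\}\ge k^{-1/2},
\]
because some block has Euclidean norm at least one. If $\eta\le1/(C\sqrt k)$ with
$C$ large, then $c\ge1/(4\sqrt k)$.

Pairing the first block of $\nabla_Sc$ with $u$ gives
$c\,|1-\|u\|^2|\le\sqrt3\,\varepsilon$, and likewise for $v$ and $U$. All three
norms are thus $1+O(\sqrt k\,\varepsilon)$. From $\|uv\tp-cU\|\le\varepsilon$ we
get $c=1+O(\sqrt k\,\varepsilon)$. So $Y$ is within $O(\sqrt k\,\varepsilon)$ of
$\nu_1(u/\|u\|,v/\|v\|)$.

(ii) Every point of $S_0$ lies on a great two-sphere $\{(t,re,z)\}$, where $e$ is
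a fixed unit vector. Restriction to this two-sphere increases neither $\Phi$ nor
the norm of the gradient. So we may assume that $Y=r$ is a scalar. The critical
points of $A$ satisfy
\[
 15t^2+9r^2+z^2=\lambda t,\qquad18tr=\lambda r,\qquad2tz=\lambda z .
\]
The first equation gives $t\ne0$ and $\lambda\ne2t$, so $z=0$. If $r=0$, the
intrinsic Hessian of $A$ has eigenvalues $3t$ and $-13t$ and is indefinite. If
$r\ne0$, then $t=\pm3$ and $r^2=3$. There the Hessian is diagonal, with
eigenvalue $-16t$ in the $z$ direction, and $A=108t-4t^3$ on the circle $z=0$.

Hence the only SONC points of $P_0$ are $(3,\pm\sqrt3,0)$, and both are
nondegenerate. By compactness, a point where $\Phi_{P_0}$ is small is close to
one of them, and there the gradient controls the distance.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reduction}}\label{app:reduction}

\begin{proof}
Here $A\lesssim B$ and $A=O(B)$ mean $|A|\le\kappa^cB$, where $c$ depends only on
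$D$. Every polynomial below has degree bounded in terms of $D$, and its
coefficients and number of variables are $\lesssim1$. Its derivatives are
therefore $\lesssim1$ on balls of radius $\lesssim1$. We choose $K,M_2,M_1,M_0$,
in this order, as sufficiently large powers of $\kappa$ with exponents depending
only on $D$. All estimates are uniform over admissible $\widehat g$. There are
six steps.

\medskip\noindent
$\bullet$ Step 1: variables and residuals.
For each $\gamma\in\cC\setminus\{1\}$ fix one factorization $\gamma=\zeta_i\beta$
with $\beta\in\cB$. Introduce variables $y=(y_\beta)_{\beta\in\cB\setminus\{1\}}$
and slack variables $u_0,v_0$, and put
\[
 u=(u_0,\zeta/K)\in\R^{m+4},\qquad v=(v_0,y/K)\in\R^{|\cB|}.
\]
Let $Y=(u,v,U)$ and $X=(t,Y,z)$ be as in Lemma \ref{lem:confine}, so that
$X\in\R^N$. Define affine functions of $Y$ by $L_1=1$ and, for
$\gamma=\zeta_i\beta$,
\[
 L_\gamma=\zeta_i\ \text{ if }\beta=1,\qquad
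 L_\gamma=K^2U_{i\beta}\ \text{ otherwise}.
\]
Let $I_k$ index the coordinates of the block $\xi^{(k)}$. Let $R(Y)$ be the
vector of the linear functions
\[
 y_\beta-L_\beta\quad(\beta\in\cB\setminus\{1\}),\qquad
 a_k-\sum_{i\in I_k}L_{\xi_i^2}\quad(k=1,2,3).
\]

When $U=uv\tp$ we have $L_\gamma=\zeta_iy_\beta$, with the convention $y_1=1$.
Then $R$ becomes a polynomial map $r(\omega)$ of $\omega=(\zeta,y)$, which does
not depend on $K$. The map $\omega\mapsto(\xi,r(\omega))$ has a polynomial
inverse: solve first for the $y_{\xi_i}$, then for the $a_k$, and then for the
other $y_\beta$ by increasing degree. This takes at most $D+2$ rounds, so our
conventions apply to the inverse. Choose $K$ so that
\begin{equation}\label{eq:K}
 \|\xi\|\le3\ \text{ and }\ \|r(\omega)\|\le1\quad\Longrightarrow\quad\|\omega\|\le K/2 .
\end{equation}
Call $Y$ \emph{consistent} if $U=uv\tp$ and $r(\omega)=0$, with no condition on
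the norms of $u$ and $v$. At such a point $a_k=\|\xi^{(k)}\|^2$, and
$L_\gamma=\gamma(\zeta)$ for all $\gamma\in\cC$.

\medskip\noindent
$\bullet$ Step 2: a cubic polynomial that agrees with $g$ to first order.
Write each $\gamma\in\cC$ as a product $\zeta_{i_1}\cdots\zeta_{i_e}$. Let
$\gamma_j$ be the product of the first $j$ factors, and let $e_k(\gamma)$ be the
exponent of $a_k$ in $\gamma$. For $\widehat g=\sum_\gamma\widehat g_\gamma\gamma$
put $L=\sum_\gamma\widehat g_\gamma L_\gamma$ and
\[
 T=L+\sum_\gamma\widehat g_\gamma\Bigl[
 \sum_{j=1}^{e}L_{\gamma/\gamma_j}\bigl(\zeta_{i_j}L_{\gamma_{j-1}}-L_{\gamma_j}\bigr)
 +\sum_{k:\,e_k(\gamma)>0}e_k(\gamma)L_{\gamma/a_k}\bigl(\|\xi^{(k)}\|^2-a_k\bigr)\Bigr].
\]
This polynomial in $Y$ has degree at most three and is linear in $\widehat g$.
The correction to $L$ plays the part of the multiplier term in Fletcher's exact
penalty \cite{Fletcher}.

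At a consistent point the factors in large parentheses vanish. So $T=L=g(\xi)$
there, and the gradient of $T$ at that point is unchanged if the prefactors
$L_{\gamma/\gamma_j}$ and $L_{\gamma/a_k}$ are replaced by the corresponding
monomials in $\zeta$. After this replacement the sum over $j$ telescopes to
$\gamma(\zeta)-L_\gamma$, and $T$ becomes
\[
 \widehat g(\zeta)+\sum_k\partial_{a_k}\widehat g(\zeta)\,\bigl(\|\xi^{(k)}\|^2-a_k\bigr).
\]
By Taylor's formula, this differs from $g(\xi)$ by terms of order at least two in
the quantities $\|\xi^{(k)}\|^2-a_k$. Hence $\nabla_Y(T-g(\xi))=0$ at consistent
points.

By Step 1, each point of $\nu_1(S_2)$ is within $O(\|r\|)$ of a consistent point
with the same $\xi$. Therefore
\begin{equation}\label{eq:T}
 \|\nabla_Y(T-g(\xi))\|+|T-L|\lesssim\|r\|\qquad\text{on }\nu_1(S_2).
\end{equation}

\medskip\noindent
$\bullet$ Step 3: the product of two spheres.
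Put $E_1=M_2\|R\|^2+T$ and $H=E_1\circ\nu_1$. Thus
\[
 H=M_2\|r(\omega)\|^2+g(\xi)+q(\omega),
\]
where $\|\nabla q\|\lesssim\|r\|$ on $S_2$ by \eqref{eq:T}. Note that $H$ does not
involve $u_0$ or $v_0$. We claim that for large $M_2$,
\begin{equation}\label{eq:H}
 \|r\|+\|\nabla g(\xi)\|\lesssim\Phi_H(u,v)\qquad\text{on }S_2 .
\end{equation}

Suppose first that $\|\omega\|\le K/2$. Then $u_0^2,v_0^2\ge3/4$, so
$\|\nabla_\omega H\|\lesssim\|\nabla_SH\|$. In the coordinates $(\xi,r)$,
\[
 \nabla_rH=2M_2r+O(\|r\|),\qquad\nabla_\xi H=\nabla g(\xi)+O(\|r\|),
\]
with error terms independent of $M_2$. This gives \eqref{eq:H}.

Suppose next that $\|\omega\|>K/2$. The left side of \eqref{eq:H} is $\lesssim1$,
so it suffices to show that $\eta:=\Phi_H(u,v)\gtrsim1$. Give weight $1$ to each
$\xi_i$ and weight $2$ to each $a_k$. Give to $y_\beta$ the weighted degree of
$\beta$, and give weight $0$ to $u_0$ and $v_0$. Let $\Lambda_1,\Lambda_2$ be the
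diagonal matrices of these weights, and let $W=(\Lambda_1u,\Lambda_2v)$. Every
component of $r$ is weighted homogeneous of weight at least one. Hence
\[
 W\tp\nabla H\ge2M_2\|r\|^2+\xi\tp\nabla g(\xi)-O(\|r\|).
\]
By \eqref{eq:K}, either $\|r\|>1$, or $\|\xi\|>3$ and so
$\xi\tp\nabla g(\xi)\ge2$. In both cases $W\tp\nabla H\ge1$ once $M_2$ is large.
Fix such an $M_2$.

We have $\nabla_SH=(\nabla_uH-\lambda_1u,\ \nabla_vH-\lambda_2v)$, where
$\lambda_1=u\tp\nabla_uH$ and $\lambda_2=v\tp\nabla_vH$. Thus
\[
 1\le\lambda_1\,u\tp\Lambda_1u+\lambda_2\,v\tp\Lambda_2v+O(\eta).
\]
The weights lie in $[0,2D]$. If $\eta$ is smaller than a sufficiently large
negative power of $\kappa$, then one of the multipliers is at least $1/(8D)$. The
two cases are symmetric, so say it is $\lambda_1$. The $u_0$ component of
$\nabla_SH$ is $-\lambda_1u_0$, whence $|u_0|\le8D\eta$. Let $e_0$ be the unit
vector of the coordinate $u_0$. On the tangent vector $(e_0-u_0u,0)$, which has
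norm at most one, the intrinsic Hessian takes the value
\[
 u_0^2\,u\tp(\nabla_u^2H)u-\lambda_1(1-u_0^2)\le-\frac1{16D}.
\]
This contradicts the smallness of $\eta$, and \eqref{eq:H} is proved.

\medskip\noindent
$\bullet$ Step 4: a cubic polynomial on one sphere.
By \eqref{eq:T} and \eqref{eq:H},
\begin{equation}\label{eq:E1}
 \|\nabla E_1\|+|E_1-L|\lesssim\Phi_H(u,v)\qquad\text{at }Y=\nu_1(u,v).
\end{equation}
So Lemma \ref{lem:penalty} applies to $P_1$ and $E_1$, with a power of $\kappa$
in place of $\kappa$. Put $G_1=M_1P_1+E_1$ with $M_1$ large. If $Y\in S_1$ and
$\nu_1(u',v')$ is a nearest point of $\nu_1(S_2)$, then
\begin{equation}\label{eq:G1}
 \|Y-\nu_1(u',v')\|+\Phi_H(u',v')\lesssim\Phi_{G_1}(Y).
\end{equation}
Since $P_1$ and its ambient gradient vanish on $\nu_1(S_2)$, estimate
\eqref{eq:E1} also holds with $G_1$ in place of $E_1$. Combining it with
\eqref{eq:G1}, we obtain
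\begin{equation}\label{eq:G1bis}
 \|\nabla G_1(Y)\|+|G_1(Y)-L(Y)|\lesssim\Phi_{G_1}(Y)\qquad\text{for all }Y\in S_1 .
\end{equation}

\medskip\noindent
$\bullet$ Step 5: homogenization.
With $\tau=t/3$, define
\[
 E_0(X)=\tau^3G_1(Y/\tau)+\frac32\Bigl(\frac{\|X\|^2}{12}-\tau^2\Bigr)\,\tau L(Y/\tau).
\]
As $G_1$ has degree at most three and $L$ is affine, $E_0$ is a cubic form.
Moreover $E_0\circ\nu_0=G_1$ on $S_1$. To bound the intrinsic gradient of $E_0$ on
$S_0$ we may replace $\|X\|^2/12$ by $1$. At $\nu_0(Y)$, the resulting function
has partial derivatives
\[
 \partial_z=0,\qquad\nabla_Y=\nabla G_1(Y),\qquad
 \partial_\tau=3\bigl(G_1(Y)-L(Y)\bigr)-Y\tp\nabla G_1(Y).
\]
By \eqref{eq:G1bis}, Lemma \ref{lem:penalty} applies to $P_0$ and $E_0$. With
$M_0$ large, put
\[
 G=E_0-M_0A,\qquad M=216M_0 .
\]
Then $G$ is a cubic form, affine in $\widehat g$, and $G=M_0P_0+E_0-M$.

\medskip\noindent
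$\bullet$ Step 6: conclusion.
For $\|\xi\|\le3$, let $\omega$ be the solution of $r(\omega)=0$ with this $\xi$.
By \eqref{eq:K}, for each choice of signs $\sigma\in\{\pm\}^2$ there are unique
$u_0,v_0$ with these signs such that $(u,v)\in S_2$. Put
$\iota_\sigma(\xi)=\nu_0(\nu_1(u,v))$. This map is continuous, and $\xi/K$ is a
subvector of $\iota_\sigma(\xi)$. By Step 2, $G(\iota_\sigma(\xi))=g(\xi)-M$,
which is (i).

Let $X$ be a SONC point of $G$. By Step 5 and Lemma \ref{lem:penalty},
$X=\nu_0(Y)$ with $\Phi_{G_1}(Y)=0$. By \eqref{eq:G1}, $Y=\nu_1(u,v)$ with
$\Phi_H(u,v)=0$. By \eqref{eq:H}, $r=0$ and $\nabla g(\xi)=0$. Admissibility then
gives $\|\xi\|<3$, so $X=\iota_\sigma(\xi)$ for some $\sigma$. This is (ii).

All the formulas above are rational and have polynomially many terms, and
$K,M_2,M_1,M_0$ are fixed powers of $\kappa$. This proves the last assertion.
\end{proof}

\end{document}
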